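# Threshold Locking in Quantized Personalization for Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In quantized personalized federated learning, clients with diverse resources learn their own quantizers, and a quadratic penalty of strength $\lambda_p$ ties their models to a global model. We ask what this penalty does to the quantizers. We study the QuPeL objective of Ozkara et al. with hard quantization and a common quadratic loss, so that clients differ only in their numbers of centers. Although the penalty is smooth, it forces decision thresholds of different clients to coincide *exactly*. For two equally large classes of clients with $m_1$ and $m_2$ centers, the critical strength is asymptotically $\pi^2/(m_1^2+m_2^2)$, for every smooth positive weight density on an interval. Below it the optimum is unique, and above it every optimum has shared thresholds. Both statements are sharp. We also prove that beyond a strength that depends only on the class proportions, the lowest-precision model is a coarsening of every other model. This holds for every weight vector, in every dimension, and for all numbers of centers.

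## 1 Introduction

In federated learning (FL), many clients train models with the help of a server while keeping their data local [1]. Devices differ in memory, so they may need models of different precision. Ozkara, Singh, Data and Diggavi [2] address this with QuPeL. Client $i$ learns a model $\mathbf x_i\in\mathbb R^d$ and quantization centers $\mathbf c_i\in\mathbb R^{m_i}$, and the clients minimize the average of

$$F_i(\mathbf x_i,\mathbf c_i,\mathbf w)=f_i(\mathbf x_i)+f_i(\widetilde Q_{\mathbf c_i}(\mathbf x_i))+\lambda R(\mathbf x_i,\mathbf c_i)+\frac{\lambda_p}{2}\|\mathbf x_i-\mathbf w\|^2. \tag{1}$$

Here $f_i$ is the local loss, $\widetilde Q$ is a soft quantizer, $R$ measures the distance from the weights to the centers, and $\mathbf w$ is a full precision global model.

No constraint in (1) relates the quantizers of two clients. In this work, we ask whether they remain unrelated at the optimum. *When clients of different precision collaborate, do they still partition the weights in their own ways?*

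A quadratic penalty usually brings quantities closer without making them equal. We show that the decision thresholds of the quantizers behave differently. They lock together exactly, and the penalty needed for this tends to zero as the precision grows. To isolate the effect of resource diversity, we give all clients the same quadratic loss and study the global minimizers of the unrelaxed problem.

### 1.1 Our Contributions

We group clients into classes by their number of centers and prove the following.

- **Locking (Theorem 1).** For smooth weight densities and many centers, there is an explicit critical value $\lambda^\star$ that does not depend on the density. Below it the minimizer is unique. Above it, for small $\lambda_p$, every minimizer has at least $\lfloor(1-o(1))\sqrt{\lambda_p/\lambda^\star}\rfloor$ shared thresholds.
- **Nesting (Theorem 2).** Once $\lambda_p$ exceeds a constant determined by the class proportions, all classes share every threshold of the lowest-precision class. No assumption on the weights is needed.
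- **Sharpness (Theorem 3).** For two classes, uniform weights and coprime numbers of centers, sharing begins and uniqueness fails at $(1+o(1))\lambda^\star$. A small fixed penalty can produce exponentially many global minimizers. For two equally large classes and $\lambda_p>2$, we find all minimizers in closed form.

### 1.2 Related Work

**Personalized federated learning.** The quadratic penalty was used with full precision models in [3, 4]. QuPeL [2] and its successor QuPeD [5] add learned centers and bound stationarity measures along their algorithms. We know of no earlier description of the minimizers.

**Optimal scalar quantization.** At $\lambda_p=0$ each client solves Lloyd's problem [6], whose solution is unique for log-concave densities [7, 8]. Our results determine how much collaboration this uniqueness tolerates. We borrow two standard tools: the companding coordinate of Panter and Dite [9], and the comparison between adding and deleting a center, as in [10].

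**Several quantizers for one source.** Multiresolution quantization [11] and multi-bitwidth model compression [12, 13] impose nesting by design. Here it is a consequence of optimality. Multiple description quantization [14] rewards quantizers for being complementary, which is the opposite coupling. Mani, Varshney and Pentland [15] study equilibria of networked agents that adapt their quantizers to their neighbors, under a different objective.

**Commensurate phases.** Locking between two periodic structures is familiar from the Frenkel–Kontorova model [16, 17]. That analogy guided us, but we use no result from that theory.

### 1.3 Paper Organization

Section 2 sets up the problem. Sections 3 and 4 state the results for weak and strong collaboration, which are proved in Sections 5 and 6. Section 7 treats uniform weights. The appendices contain the remaining proofs.

## 2 Problem Formulation

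We state the objective first and then derive it from (1). There are $K\ge2$ classes. Class $i$ contains a fraction $\alpha_i>0$ of the clients and has $m_i$ centers, where $m_1\le\dots\le m_K$. Put $\gamma=\lambda_p/2$. For $\mathbf v\in\mathbb R^K$ define

$$\bar v=\sum_i\alpha_iv_i,\qquad \operatorname{Var}(\mathbf v)=\sum_{i<j}\alpha_i\alpha_j(v_i-v_j)^2,\qquad q(\mathbf v)=\bar v^2+(1+\gamma)\operatorname{Var}(\mathbf v).$$

Note that $\sum_i\alpha_iv_i^2\le q(\mathbf v)\le(1+\gamma)\sum_i\alpha_iv_i^2$. The cost of representing a weight $t$ by the tuple $\mathbf v$ is

$$\phi(t,\mathbf v)=\sum_i\alpha_i(t-v_i)^2+\gamma\operatorname{Var}(\mathbf v)=q(t\mathbf 1-\mathbf v).$$

Let $\mu$ be a compactly supported probability distribution of weights. We minimize

$$E(\mathbf x)=\int\phi(t,\mathbf x(t))\,d\mu(t) \tag{2}$$

over measurable $\mathbf x=(x_1,\dots,x_K)$ such that $x_i$ takes at most $m_i$ values. Functions that agree $\mu$-almost everywhere are identified. The values of $x_i$ are the *centers* of class $i$, and its level sets are the *cells*.

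### 2.1 Derivation from the QuPeL Objective

Take $f_i(\mathbf x)=\frac12\|\mathbf x-\boldsymbol\theta\|^2$. In the problem that (1) relaxes, the quantizer is hard and $\lambda R$ is replaced by the constraint that every weight equals a center. Then $F_i=\|\mathbf x_i-\boldsymbol\theta\|^2+\gamma\|\mathbf x_i-\mathbf w\|^2$, and the optimal $\mathbf w$ is the average of the models.

At a minimizer, clients with the same number of centers have the same model. Otherwise, copying one model to the other client preserves the objective at fixed $\mathbf w$, and updating $\mathbf w$ then decreases it.

Equal entries of $\boldsymbol\theta$ also receive equal tuples. Otherwise, copying one tuple over the other gives a minimizer in which some model has a different mean. This is impossible, since optimality under constant shifts forces each model to have the mean of $\boldsymbol\theta$.

After division by $d$, the problem is therefore (2), with $\mu$ the empirical distribution of the entries of $\boldsymbol\theta$.

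### 2.2 Thresholds

The next two statements are proved in Appendix A.

**Claim 1.** *Problem (2) has a minimizer. Every minimizer $\mathbf x$ has the following properties.*

1. *Its centers lie in the convex hull of the support of $\mu$. If each $\xi_i$ is constant on the cells of class $i$, then $E(\mathbf x+\boldsymbol\xi)=E(\mathbf x)+\int q(\boldsymbol\xi)\,d\mu$. In particular, each $x_i$ has the mean of $\mu$.*
2. *The global model $w=\bar x$ is nondecreasing. With $z(t)=(t+\gamma w(t))/(1+\gamma)$ held fixed, $x_i$ minimizes $\int(x_i-z)^2d\mu$ among functions with at most $m_i$ values.*
3. *The tuples used by $\mathbf x$ form a coordinatewise chain $\mathbf v^1\le\mathbf v^2\le\cdots$. There are breakpoints $t_1\le t_2\le\cdots$ such that the weights using $\mathbf v^1,\dots,\mathbf v^l$ are at most $t_l$, the others are at least $t_l$, and*

$$\phi(t,\mathbf v^l)-\phi(t,\mathbf v^{l+1})=2\Delta_l(t-t_l),\qquad \Delta_l:=\bar v^{l+1}-\bar v^l>0. \tag{3}$$

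The $l$-th breakpoint is a *threshold of class $i$* if $v_i^l<v_i^{l+1}$. It is *shared* if it is a threshold of at least two classes. We write $S$ for the number of shared thresholds, and $\varphi(t)=\min_l\phi(t,\mathbf v^l)$ for the cost at $t$.

Let $\nu_i$ be the minimum of $\mu(\mathcal C)(X-X')^2$, where $\mathcal C$ is a cell of class $i$, $X$ is its center, and $X'$ is another center of that class. Set $\nu_i=0$ if the class uses fewer than $m_i$ centers, and $\nu_i=\infty$ if $m_i=1$.

**Lemma 1 (Exchange inequality).** *For every minimizer and every $c\in\mathbb R$,*

$$\int\Big(\tfrac34\varphi(t)-(t-c)^2\Big)_+d\mu(t)\le4(1+\gamma)\sum_i\alpha_i\nu_i.$$

### 2.3 An Example

Take two uniform quantizers of step $h$ on the line, offset by $u\in[0,h]$. Their mean squared difference is $u(h-u)$. It is concave in $u$, and as a periodic function it has a corner wherever the thresholds coincide.

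Heuristically, sliding one quantizer by $u$ along a stretch of $k$ cells costs distortion of order $u^2/k^2$ and gains order $\lambda_pu^2$ in the penalty. A stretch much longer than $\lambda_p^{-1/2}$ cells should therefore be unstable unless a shared threshold holds it in place. Theorem 1 makes this precise.

## 3 Weak Collaboration: Locking of Thresholds

This section uses two assumptions.

**A.1** *(Smooth weights):* $\mu$ has a density $p$ that is positive and infinitely differentiable on a compact interval, and zero outside it. We rescale the weights so that $\int p^{1/3}=1$.

**A.2** *(Comparable resources):* $m_K\le Bm_1$ for a fixed $B$.

The *companded length* of an interval $I$ is $\int_Ip^{1/3}$. Define

$$\lambda^\star=\frac{\pi^2}{2}\min_{\operatorname{Var}(\mathbf v)>0}\frac{\sum_i\alpha_iv_i^2/m_i^2}{\operatorname{Var}(\mathbf v)},\qquad \Gamma=\sqrt{\lambda_p/\lambda^\star}. \tag{4}$$

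Then $\pi^2/(2m_K^2)\le\lambda^\star\le\pi^2/(2m_1^2)$. For two classes,

$$\lambda^\star=\frac{\pi^2}{2(\alpha_2m_1^2+\alpha_1m_2^2)}.$$

**Theorem 1.** *Assume **A.1–A.2** and fix $\varepsilon\in(0,1)$. There are $\lambda_0>0$ and $m_0$, depending only on $p,\boldsymbol\alpha,B,\varepsilon$, such that (a) and (b) hold whenever $0<\lambda_p\le\lambda_0$ and $m_1\ge m_0$.*

*(a) If $\Gamma\le1-\varepsilon$, the minimizer of (2) is unique.*

*(b) In every minimizer, every open interval of companded length at least $(1+\varepsilon)/\Gamma$ contains a shared threshold. Hence $S\ge\lfloor\Gamma/(1+\varepsilon)\rfloor$.*

*Moreover, for every $\Lambda$ there is $A=A(p,\boldsymbol\alpha,B,\Lambda)$ such that (c) holds whenever $0<\lambda_p\le\Lambda$ and $m_1\ge2$.*

*(c) Take any minimizer and any open interval $I$ of companded length at least $A/(m_1\sqrt{\lambda_p})$. Join two classes if they share a threshold in $I$. The resulting graph is connected.*

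We prove Theorem 1 in Section 5. Section 7 shows that $\lambda^\star$ cannot be improved in either (a) or (b) when $K=2$.

## 4 Strong Collaboration: Nested Models

We now drop **A.1–A.2**, so the next result covers every finite weight vector. Let $\alpha_{\min}=\min_i\alpha_i$.

**Theorem 2.** *Let $\mu$ be any compactly supported distribution, and let $m_1\le\dots\le m_K$ be arbitrary. If*

$$\lambda_p\ge10^5K/\alpha_{\min}^3,$$

*then in every minimizer of (2), each threshold of class 1 is a threshold of every class. Consequently, $x_1$ is a function of $x_i$ for every $i$.*

Thus every client can obtain the lowest-precision model from its own by a lookup table. The bound is independent of the weights, the dimension and the $m_i$. We have not optimized its constant; for uniform weights and two equally large classes, $\lambda_p>2$ suffices (Theorem 3). We prove Theorem 2 in Section 6.

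Theorem 1(c) and Theorem 2 together cover all penalties.

**Corollary 1.** *Under **A.1–A.2** there is $C=C(p,\boldsymbol\alpha,B)$ such that, for all $\lambda_p>0$, every minimizer has $S\ge m_1\min\{1,\sqrt{\lambda_p}\}/C-1$.*

## 5 Proof of Theorem 1

We first control the cells of a minimizer and then compute the second derivative of $E$. Its sign gives both uniqueness and locking. The two lemmas below are proved in Appendix B. We write $m=m_1$ and assume $\lambda_p\le\Lambda$, with $\Lambda=1$ for parts (a) and (b). Constants $C$ depend only on $p,\boldsymbol\alpha,B,\Lambda$.

### 5.1 Regularity of the Cells

We use the companded coordinate $y=\int_{-\infty}^tp^{1/3}\in[0,1]$, with inverse $t=g(y)$. Since $p(g)(g')^3=1$, we have $d\mu=M'(y)\,dy$, where $M(0)=0$ and $M'=p(g)g'=(g')^{-2}$.

Under **A.1** a minimizer uses all of its centers, because $z$ is strictly increasing and any cell can be split profitably. We describe class $i$ by its cell endpoints $0=y_{i,0}<\dots<y_{i,m_i}=1$ and by offsets $\zeta_{i,k}$. Here $\zeta_{i,k}$ is the center $c_{i,k}$ minus the $\mu$-mean of $t$ on the $k$-th cell. Put $h_{i,k}=y_{i,k}-y_{i,k-1}$.

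**Lemma 2.** *(i) There is $C_0$ such that every minimizer with $m\ge2$ satisfies*

$$\frac1{C_0m}\le h_{i,k}\le\frac{C_0}m,\qquad|\zeta_{i,k}|\le\frac{C_0}m. \tag{5}$$

*(ii) For each $\delta>0$, if $\gamma$ is small enough and $m$ is large enough, every minimizer lies in the convex set*

$$\mathcal R_\delta=\{|m_ih_{i,k}-1|\le\delta,\ \ |\zeta_{i,k}|\le\delta/m\ \text{ for all }i,k\}.$$

We take $C_0\ge2B$ and $\delta\le1/2$ in (ii), so that (5) holds throughout $\mathcal R_\delta$.

### 5.2 The Second Derivative

Move the parameters along a straight line, with velocities $\dot y_{i,k}=u_{i,k}$ and $\dot\zeta_{i,k}=\eta_{i,k}$. At a given point of the line, let $u_i$ be the piecewise linear function with $u_i(y_{i,k})=u_{i,k}$. It vanishes at $0$ and $1$. Let $\eta_i$ and $h_i$ be the step functions with values $\eta_{i,k}$ and $h_{i,k}$. With norms in $L^2([0,1];\mathbb R^K)$, put

$$N=\|\mathbf u'\|/m+\|\boldsymbol\eta\|.$$

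Note that $\|\mathbf u\|\le\|\mathbf u\|_\infty\le\|\mathbf u'\|\le mN$.

**Lemma 3.** *Consider a segment along which all thresholds keep a fixed order, with ties allowed. Then $E$ is smooth along it. Wherever (5) holds and all $|\zeta_{i,k}|\le\delta/m$, with $\delta\le C_0$,*

$$\frac12\ddot E=\sum_i\alpha_i\Big(\frac14\int_0^1h_i^2(u_i')^2dy+\int\eta_i^2\,d\mu\Big)-\gamma\int_0^1\operatorname{Var}(\mathbf u)\,dy+\mathrm{Err},$$

*where $|\mathrm{Err}|\le C(\delta+1/m)N^2+C\gamma(\|\mathbf u\|+N)N$.*

### 5.3 Uniqueness

Let $\Gamma\le1-\varepsilon$. By Lemma 2, it suffices to show that $E$ is strictly convex on $\mathcal R_\delta$ for small $\delta$ and large $m$. Fix a nontrivial segment in $\mathcal R_\delta$. The order of the thresholds changes finitely often along it.

**Between changes of order.** By (4) and the inequality $\pi^2\|u_i\|^2\le\|u_i'\|^2$,

$$\gamma\int_0^1\operatorname{Var}(\mathbf u)\,dy\le\Gamma^2\sum_i\frac{\alpha_i}{4m_i^2}\|u_i'\|^2.$$

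Also $\gamma\le C/m^2$, so $|\mathrm{Err}|\le C(\delta+1/m)N^2$. Lemma 3 gives

$$\frac12\ddot E\ge\big((1-\delta)^2-\Gamma^2\big)\sum_i\frac{\alpha_i}{4m_i^2}\|u_i'\|^2+\sum_i\alpha_i\int\eta_i^2d\mu-C(\delta+1/m)N^2.$$

This is positive when $\delta$ and $1/m$ are small in terms of $\varepsilon$.

**At a change of order.** The only nonsmooth terms of $E$ are positive multiples of $-\int x_ix_j\,d\mu$ with $i\ne j$. Such a term is a smooth function plus

$$\sum_{k,l}(c_{i,k+1}-c_{i,k})(c_{j,l+1}-c_{j,l})\max\{M(y_{i,k}),M(y_{j,l})\}.$$

For small $\delta$, the centers are increasing throughout $\mathcal R_\delta$. Hence $\dot E$ can only jump upward. This proves strict convexity, and with it (a).

### 5.4 Locking

Fix a minimizer and an interval $I=(a,a+L)\subset[0,1]$ in the coordinate $y$. Let $\mathbf v$ satisfy $\max_i|v_i|=1$, and $v_i=v_j$ whenever classes $i,j$ share a threshold in $I$. Put

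$$\omega(y)=\sin\big(\pi(y-a)/L\big)\mathbf 1_I(y),\qquad u_{i,k}=v_i\,\omega(y_{i,k}),\qquad\eta_{i,k}=0.$$

Coinciding thresholds have equal velocities. The order is therefore preserved for a short time in both directions, and minimality gives $\ddot E\ge0$.

We have $\|\omega\|^2=L/2$ and $\|\omega'\|^2=\pi^2/(2L)$. Cauchy–Schwarz on each cell gives $\|u_i'\|\le|v_i|\|\omega'\|$ and $\|u_i-v_i\omega\|\le C\|\omega'\|/m$. Substituting in Lemma 3 and dividing by $L/2$, we obtain

$$\gamma\operatorname{Var}(\mathbf v)\le\frac{\pi^2}{4L^2}\sum_i\alpha_iv_i^2\max_kh_{i,k}^2+C\Big(\frac{\delta+1/m+\gamma}{(mL)^2}+\frac\gamma{mL}\Big). \tag{6}$$

**Proof of (b).** Suppose $L=(1+\varepsilon)/\Gamma$ and $I$ contains no shared threshold. We may then take $\mathbf v$ to attain the minimum in (4). The bounds on $\lambda^\star$ give $\operatorname{Var}(\mathbf v)\ge1/C$ and $mL\ge1/(C\sqrt\gamma)$. By Lemma 2(ii), inequality (6) becomes

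$$\operatorname{Var}(\mathbf v)\le\frac{(1+\delta)^2}{(1+\varepsilon)^2}\operatorname{Var}(\mathbf v)+C(\delta+1/m+\sqrt\gamma).$$

This is false when $\delta$, $1/m$ and $\gamma$ are small in terms of $\varepsilon$.

**Proof of (c).** Suppose $L=A/(m\sqrt{\lambda_p})$ and the graph is disconnected. Take $\mathbf v$ to be the indicator of a component, so that $\operatorname{Var}(\mathbf v)\ge\alpha_{\min}^2$. By Lemma 2(i), we can use (6) with $\delta=C_0$. It gives $\alpha_{\min}^2\le C(A^{-2}+A^{-1})$, which is false for large $A$. $\square$

## 6 Proof of Theorem 2

We bound the two sides of Lemma 1 in terms of one quantity $G$. Adding a common center gains a constant multiple of $G$. In contrast, a class with a threshold that some other class lacks can give up a center at cost $O(G/\gamma)$. So not every class can have such a threshold.

Fix a minimizer, and recall that $\gamma\ge5\cdot10^4K/\alpha_{\min}^3$. Define

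$$G=\sup\ r^2\,\mu\{t\in\mathcal C:|t-X|\ge r\},$$

where the supremum is over $r>0$ and the cells $\mathcal C$ of all classes, with $X$ the center of $\mathcal C$. If $G=0$, then $x_i(t)=t$ for all $i$ and the theorem holds. Assume $G>0$.

### 6.1 Gain Due to a New Center

Choose $\mathcal C$ and $r$ for which the quantity above is at least $8G/9$. The part of $\mathcal C$ with $|t-X|\ge3r$ has mass at most $G/(9r^2)$. After a reflection if necessary, the part with $r\le t-X<3r$ therefore has mass at least $7G/(18r^2)$.

On $\mathcal C$ we have $\varphi\ge(t-w)^2+2(X-w)^2\ge\frac23(t-X)^2$, because $\gamma\alpha_{\min}\ge2$. Also $s^2/2-(s-r)^2\ge r^2/2$ for $s\in[r,3r]$. Lemma 1 with $c=X+r$ gives

$$\frac7{36}G\le4(1+\gamma)\sum_i\alpha_i\nu_i. \tag{7}$$

### 6.2 Cost Due to Removing a Center

Suppose $t_l$ is a threshold of class $i$ but not of class $j$. Translate so that $t_l=0$. Let $\mathcal C$ be the cell of class $j$ that contains the weights using $\mathbf v^l$ and $\mathbf v^{l+1}$, and let $X$ be its center. Put

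$$\ell=\frac1{\mu(\mathcal C)}\int_{\mathcal C}|t|\,d\mu>0.$$

Let $\mathcal C^-\subset(-\infty,0]$ and $\mathcal C^+\subset[0,\infty)$ be the two cells of class $i$ next to this threshold, with centers $Y^-<Y^+$.

**Claim 2.** $Y^+-Y^-\le4\ell/(\gamma\alpha_i\alpha_j)$.

*Proof.* Move the center $X$ by $\xi=2\ell/(\gamma\alpha_j)$. By Claim 1, this raises $E$ by $q(\mathbf e_j)\xi^2\mu(\mathcal C)$. Here $q(\mathbf e_j)=\alpha_j+\gamma\alpha_j(1-\alpha_j)\le\gamma\alpha_j$.

For tuples with $v_j=X$, both $\phi(t,\mathbf v+\xi\mathbf e_j)$ and $\phi(t+2\ell,\mathbf v)$ equal $\phi(t,\mathbf v)-4\ell\bar v$ plus a function of $t$ alone. So after the move, a weight $t\in\mathcal C$ compares these tuples as the weight $t+2\ell$ did before.

Suppose $t\in\mathcal C$ uses $\mathbf v^{k}$ with $k\le l$, and $t\ge-2\ell$. Summing (3) from $k$ to $l$ shows that it saves at least $2\Delta_l(2\ell-|t|)$ by switching to the moved tuple $\mathbf v^{l+1}$. Moving $X$ by $-\xi$ gives the same saving to the weights with $k>l$ and $t\le2\ell$.

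Neither move can decrease $E$. Adding the two resulting inequalities gives

$$2\gamma\alpha_j\xi^2\mu(\mathcal C)\ge2\Delta_l\int_{\mathcal C}(2\ell-|t|)_+\,d\mu\ge2\Delta_l\,\ell\,\mu(\mathcal C).$$

Thus $\Delta_l\le4\ell/(\gamma\alpha_j)$. Finally, $\alpha_i(Y^+-Y^-)\le\Delta_l$ since $\mathbf v^l\le\mathbf v^{l+1}$. $\square$

**Claim 3.** $\min\{\mu(\mathcal C^-),\mu(\mathcal C^+)\}\le132\,G/\ell^2$.

*Proof.* If $Y^-\ge\ell/4$, then all of $\mathcal C^-$ is at distance at least $\ell/4$ from its center, so $\mu(\mathcal C^-)\le16G/\ell^2$. The case $Y^+\le-\ell/4$ is symmetric. Otherwise $|Y^\pm|\le\ell/2$, because Claim 2 gives $Y^+-Y^-\le\ell/4$.

The cell $\mathcal C$ contains weights with $|t|\ge\ell$. By symmetry, assume it contains weights with $t\ge\ell$. Then $\mathcal C^+\setminus\mathcal C\subset[\ell,\infty)$, so this set has mass at most $4G/\ell^2$. It remains to bound $\mu(\mathcal C^+\cap\mathcal C)$.

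If $|X|\ge3\ell/4$, every point is at distance at least $\ell/8$ from $X$ or from $Y^+$. Hence $\mu(\mathcal C^+\cap\mathcal C)\le128G/\ell^2$. If $|X|<3\ell/4$, then

$$\frac\ell4\mu(\mathcal C)\le\int_{\mathcal C}|t-X|\,d\mu\le\int_0^\infty\min\{\mu(\mathcal C),G/r^2\}\,dr=2\sqrt{G\mu(\mathcal C)},$$

so $\mu(\mathcal C)\le64G/\ell^2$. $\square$

The two claims give

$$\alpha_i\nu_i\le\frac{2112\,G}{\gamma^2\alpha_{\min}^3}. \tag{8}$$

### 6.3 Overall Bound

Inequality (8) also holds for a class with an unused center. If it held for every class, (7) would give

$$\frac{\gamma^2}{1+\gamma}\le\frac{36\cdot4\cdot2112}{7}\,\frac K{\alpha_{\min}^3}<44000\,\frac K{\alpha_{\min}^3},$$

contrary to the assumption on $\gamma$. So some class $i$ uses all $m_i$ centers and shares each of its $m_i-1$ thresholds with every class. Class 1 has at most $m_1-1\le m_i-1$ thresholds, so these are exactly its thresholds. $\square$

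## 7 Uniform Weights

Uniform weights show that Theorem 1 is sharp, and they admit an exact solution under strong collaboration. The proof is in Appendix C.

**Theorem 3.** *Let $\mu$ be uniform on $[0,1]$ and $K=2$. Fix $\boldsymbol\alpha$, $B$ and $\varepsilon\in(0,1)$.*

*(a) Let $m_1,m_2$ be coprime, with $m_0\le m_1\le m_2\le Bm_1$ and $0<\lambda_p\le\lambda_0$. If $\Gamma\le1-\varepsilon$, the unique minimizer has no shared threshold. If $\Gamma\ge1+\varepsilon$, every minimizer has a shared threshold, and the minimizer is not unique.*

*(b) Let $\rho\in(1,B)$ be irrational, and fix a sufficiently small $\lambda_p>0$. As $m_1\to\infty$ with $m_2/m_1\to\rho$, the number of minimizers is at least exponential in $m_1$. Moreover, there is an integer pair $\mathbf a$ with $a_1\le a_2\le Ba_1$ such that, for every $k\ge1$, the problem with $(m_1,m_2)=k\mathbf a$ has a minimizer with $S<2\Gamma/(1-\varepsilon)$.*

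*(c) Let $\alpha_1=\alpha_2=\frac12$, $\lambda_p>2$, and let $m_1\le m_2$ be arbitrary. Write $m_2=km_1+r$ with $0\le r<m_1$, and put*

$$\beta=\frac2{4+\lambda_p},\qquad\psi_j=\big(1-\beta+\beta/j^2\big)^{-1/2}.$$

*There are exactly $\binom{m_1}r$ minimizers. In each of them, every cell of class 1 is divided into $k$ or $k+1$ equal cells of class 2, and*

$$E=\frac1{12}\big((m_1-r)\psi_k+r\psi_{k+1}\big)^{-2}.$$

Part (b) shows that the count in Theorem 1(b) is tight up to a factor $2+o(1)$, even for arbitrarily large $\Gamma$.

**Remark 1.** Theorem 2 cannot be strengthened to say that all classes are nested in one another. Take centered uniform weights, $K=3$, $m_1=1$ and $\alpha_2=\alpha_3$. Then $x_1=0$. After multiplying $x_2,x_3$ by $1+\gamma\alpha_1$, problem (2) becomes the two-class problem with

$$\gamma'=\frac{\gamma(1-\alpha_1)}{1+\gamma\alpha_1}\le\frac{1-\alpha_1}{\alpha_1}.$$

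Choose large consecutive integers $m_2,m_3$, and then $\alpha_1$ close to $1$. By Theorem 3(a), classes 2 and 3 share no threshold, however large $\lambda_p$ is.

## 8 Conclusion

We have shown that the collaboration penalty in QuPeL imposes exact structure on the personalized quantizers. Thresholds must be shared once the penalty passes an explicit value of order $m_1^{-2}$. A penalty depending only on the class proportions makes the lowest-precision model a coarsening of all the others.

These results concern global minimizers under a common quadratic loss, and Theorem 1 treats the weights as a continuum. They do not describe which point a training algorithm reaches. Heterogeneous losses and the best constant in Theorem 2 remain open.

## Appendix A: Preliminaries

### A.1 Proof of Claim 1

Clipping the centers to the convex hull of the support does not increase the penalty. It strictly decreases the distortion if some center lies outside the hull. For given centers, each weight should use its cheapest tuple, and the resulting energy is continuous in the centers. A minimizer therefore exists by compactness.

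With the cells fixed, $E$ is quadratic in the centers, and its linear term vanishes at a minimizer. Constant $\boldsymbol\xi$ gives the statement about means. This proves part 1.

At a minimizer, almost every weight uses a cheapest tuple. Since $\phi(t,\mathbf v)=t^2-2t\bar v+q(\mathbf v)$, the function $w$ is nondecreasing. Next,

$$\phi(t,\mathbf v)=\min_{s}\sum_i\alpha_i\big[(t-v_i)^2+\gamma(v_i-s)^2\big].$$

For $s=w(t)$, the $i$-th bracket is $(1+\gamma)(v_i-z(t))^2$ plus a term independent of $v_i$. This proves part 2.

It follows that $x_i(t)$ is a center nearest to $z(t)$. As $z$ is strictly increasing, each $x_i$ is nondecreasing, so the tuples form a chain. The left side of (3) is affine in $t$ with slope $2\Delta_l$, and we define $t_l$ as its zero. Weights using $\mathbf v^l$ are at most $t_l$, and weights using $\mathbf v^{l+1}$ are at least $t_l$. This proves part 3. $\square$

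### A.2 Proof of Lemma 1

We may assume all $\nu_i$ are finite. In each class with no unused center, move one center onto another as in the definition of $\nu_i$. This gives $\mathbf x+\boldsymbol\xi$, where $\int q(\boldsymbol\xi)\,d\mu\le(1+\gamma)\sum_i\alpha_i\nu_i$. Every class now has a free center.

Give the tuple $c\mathbf 1$ to the set $\mathcal A=\{\frac34\varphi>(t-c)^2\}$. Minimality and Claim 1 imply

$$\int_{\mathcal A}\big[\phi(t,\mathbf x+\boldsymbol\xi)-(t-c)^2\big]d\mu\le\int q(\boldsymbol\xi)\,d\mu.$$

Since $q$ is positive definite, $\phi(t,\mathbf x+\boldsymbol\xi)\ge\frac34\varphi-3q(\boldsymbol\xi)$. The lemma follows. $\square$

## Appendix B: Omitted Details from Section 5

For a cell $[y,y']$ of length $h$, let $b(y,y')$ be the mean of $t$ on the cell, and let $V(y,y')$ be the integral of $(t-b)^2$ over it. Parametrize the cell as $y+\sigma h$ with $\sigma\in[0,1]$. This shows that $b$ and $V/h^3$ extend smoothly to $[0,1]^2$. The function $b$ is symmetric with $b(y,y)=g(y)$. On the diagonal, $V/h^3=(g')^2M'/12=1/12$. Hence

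$$\partial_1b,\ \partial_2b=\tfrac12g'(y)+O(h),\qquad V=\frac{h^3}{12}+h^4\chi(y,y'), \tag{9}$$

where $\chi$ is smooth.

### B.1 Proof of Lemma 2

**Upper bounds.** By Markov's inequality, each class has a cell of mass at most $4/m$ whose center is within $C/m$ of the next center. Thus $\nu_i\le C/m^3$.

The function $\sqrt\varphi$ is $1$-Lipschitz. Let its maximum on the support be $r\le C$, attained at $c$. For $|t-c|\le r/3$, the integrand in Lemma 1 is at least $2r^2/9$. So $r^3\le C/m^3$, and

$$|t-x_i(t)|\le C/m. \tag{10}$$

This gives both upper bounds in (5).

**Lower bound.** Use part 2 of Claim 1, with $z$ fixed. By (10), reassigning a cell of mass $W$ to an adjacent center costs at most $CW/m^2$. It also frees a center.

The longest cell has length at least $1/(Cm)$, and $z$ increases at rate at least $1/(1+\gamma)$. On one of the outer thirds of that cell, $z$ therefore stays on one side of the center, at distance at least $1/(Cm)$. Using the free center there gains at least $1/(Cm^3)$. Hence $W\ge1/(Cm)$ for every other cell, which proves (i).

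**Proof of (ii).** By (10), $|z-t|\le C\gamma/m$. Each center is the mean of $z$ on its cell, so $|\zeta_{i,k}|\le C\gamma/m$. Put $e=\gamma+1/m$. By (9), quantizing $z$ with one center on an interval of companded length $h\le2C_0/m$ costs $h^3/12+O(e/m^3)$.

Fix an integer $r\ge2$ and a run of $r$ consecutive cells of class $i$, with mean length $\bar h$. Making their lengths equal cannot lower the cost. Therefore

$$\sum_k(h_{i,k}-\bar h)^2(h_{i,k}+2\bar h)=\sum_k(h_{i,k}^3-\bar h^3)\le Cre/m^3,$$

and $|h_{i,k}-\bar h|\le C\sqrt{re}/m$ on the run.

Now take two disjoint runs with mean lengths $\bar h$ and $\bar h'$. Replace the first by $r-1$ equal cells and the second by $r+1$ equal cells. This cannot lower the cost either, so

$$(\bar h')^3-\bar h^3\le C(1/r+re)/m^3.$$

The same bound holds with the runs exchanged. If $m\ge5r$, any two runs are both disjoint from some third run. Choosing $r$ large and then $e$ small makes all $h_{i,k}$ of class $i$ agree within a factor $1+\delta$. They sum to $1$, which proves (ii). $\square$

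### B.2 Proof of Lemma 3

Write $W_{i,k}$ for the cell masses and $V_{i,k}=V(y_{i,k-1},y_{i,k})$. Then

$$E=\sum_i\alpha_i\sum_k\big(V_{i,k}+W_{i,k}\zeta_{i,k}^2\big)+\gamma\sum_{i<j}\alpha_i\alpha_j\Pi_{ij},\qquad\Pi_{ij}=\int(x_i-x_j)^2d\mu.$$

By (5), inequality (10) holds, each cell meets at most $C$ cells of another class, and $\frac1m\sum_ku_{i,k}^2\le C\|u_i\|^2$.

**Distortion terms.** On a cell, $\dot h=hu_i'$. So half the second derivative of $h^3/12$ is $\frac14\int_{\rm cell}h^2(u_i')^2dy$. The terms $h^4\chi$ in (9) contribute at most

$$C\sum_k\big(h_{i,k}^2\dot h_{i,k}^2+h_{i,k}^4\|u_i\|_\infty^2\big)\le CN^2/m.$$

Half the second derivative of $W\zeta^2$ is $W\eta^2+2\dot W\zeta\eta+\frac12\ddot W\zeta^2$. Here $\dot W=\int_{\rm cell}(M'u_i)'dy$ and $\ddot W=\int_{\rm cell}(M''u_i^2)'dy$. By Cauchy–Schwarz, the last two terms sum to $O(\delta N^2)$.

**Penalty terms.** Put $Z=(\|\mathbf u\|+N)N$. It remains to show that

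$$\tfrac12\ddot\Pi_{ij}=-\|u_i-u_j\|^2+O(Z). \tag{11}$$

Let $U_i=g'u_i$, and let $\varrho_{i,k}$ be the maximum of $|\dot c_{i,k}-U_i|$ on the closed $k$-th cell. By (9),

$$\varrho_{i,k}\le C\big(|u_{i,k}-u_{i,k-1}|+\|u_i\|_\infty/m\big)+|\eta_{i,k}|,\qquad\text{so}\qquad\frac1m\sum_k\varrho_{i,k}^2\le CN^2. \tag{12}$$

Also $|\ddot c_{i,k}|\le C(u_{i,k-1}^2+u_{i,k}^2)$.

Put $D=x_i-x_j$, so that $|D|\le C/m$. List the thresholds of both classes in their fixed order, allowing pieces of length zero between them. Let $M_k$ be the value of $M$ at the $k$-th threshold. Write $[\,\cdot\,]_k$ for a jump there, and use superscripts $\pm$ for the values on the adjacent pieces.

The quantity $\Pi_{ij}$ is the sum over pieces of $D^2$ times the mass, so it is smooth. Differentiating twice and summing by parts gives

$$\begin{aligned}\tfrac12\ddot\Pi_{ij}={}&\int\dot D^2d\mu-2\sum_k\dot M_k[D]_k\dot D_k^-\\&+\int D\ddot D\,d\mu-2\sum_k\dot M_kD_k^+[\dot D]_k-\tfrac12\sum_k\ddot M_k[D^2]_k.\end{aligned}$$

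At a threshold of class $i$ we have $\dot M_k=p(g)U_i$ and $\ddot M_k=M''u_i^2$. Moreover, $|[\dot D]_k|$ is at most the sum of the two adjacent values of $\varrho$. The same holds for class $j$. By (12) and Cauchy–Schwarz, the second line is $O(\|\mathbf u\|^2/m+\|\mathbf u\|N)=O(Z)$.

For the same reason, replacing $\dot D$ by $U_i-U_j$ in the first line costs $O(Z)$. The first line then becomes

$$\int(U_i-U_j)^2d\mu-2\int p(g)U_i(U_i-U_j)\,dx_i+2\int p(g)U_j(U_i-U_j)\,dx_j,$$

where the last two integrals are Stieltjes integrals in $y$. Their integrands vanish at $0$ and $1$. Integration by parts and (10) let us replace $dx_i$ and $dx_j$ by $dg$, with error at most $C(\|\mathbf u\|\|\mathbf u'\|+\|\mathbf u\|^2)/m=O(Z)$.

Since $p(g)\,dg=d\mu$, the result is $-\int(U_i-U_j)^2d\mu$. This equals $-\|u_i-u_j\|^2$, because $(g')^2d\mu=dy$. This proves (11). $\square$

## Appendix C: Proof of Theorem 3

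The shared thresholds of a minimizer cut $[0,1]$ into *blocks*. The *type* $\mathbf a=(a_1,a_2)$ of a block lists its numbers of cells in the two classes. Translating a block together with its centers preserves its energy, so every reordering of the blocks is a minimizer. A union of consecutive blocks, rescaled to unit length, is a minimizer for its total type, since otherwise we could replace it by a better one.

**Proof of (a).** Identify $0$ with $1$ and count this point as a threshold of both classes. Rotating a shared threshold to $0$ gives a minimizer. Together with the original, this produces $S+1$ minimizers.

They are distinct. Otherwise a nontrivial rotation would preserve both threshold sets. It acts freely on them, so its order would divide both $m_1$ and $m_2$. Part (a) now follows from Theorem 1(a) and (b).

**Proof of (b).** By Theorem 1(b), every block has length at most $C/(m_1\sqrt{\lambda_p})$. By Lemma 2, the types lie in a finite set that does not depend on $m_1$, and there are $\Omega(m_1)$ blocks.

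On this finite set, $|a_2-\rho a_1|$ is bounded above and bounded away from zero. The sum of $a_2-\rho a_1$ over all blocks is $m_2-\rho m_1=o(m_1)$. So each sign occurs for $\Omega(m_1)$ blocks. Reordering them gives exponentially many minimizers.

Along a subsequence, two fixed types $\mathbf a,\mathbf b$ of opposite signs both occur with multiplicity tending to infinity. By Lemma 2(ii), their slopes are within $O(\delta)$ of $\rho$. The slopes differ by at least $1/(a_1b_1)$, so $a_1b_1\ge1/(C\delta)$. For small $\lambda_p$ we can take $\delta$ so small that both slopes lie in $(1,B)$ and $a_1+b_1\ge m_0$.

The problem of type $\mathbf a+\mathbf b$ has two distinct minimizers, one for each order of the two blocks. Theorem 1(a) gives $\Gamma(\mathbf a+\mathbf b)>1-\varepsilon$, where

$$\Gamma(\mathbf a)=\frac1\pi\sqrt{2\lambda_p(\alpha_2a_1^2+\alpha_1a_2^2)}.$$

This function is a norm, so we may assume $\Gamma(\mathbf a)>(1-\varepsilon)/2$. Any $k$ blocks of type $\mathbf a$ taken from one minimizer form a minimizer of type $k\mathbf a$. It has $S=k-1<2\Gamma(k\mathbf a)/(1-\varepsilon)$.

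**Proof of (c).** Rescale a block to $[-\frac12,\frac12]$, and let $J=\sum_l\Delta_l$ over its breakpoints. Shift the centers of the two classes by $\xi$ and $-\xi$. By Claim 1, this costs $(1+\gamma)\xi^2$.

No breakpoint inside the block is shared, so the shift moves each zero in (3) by $\pm(1+\gamma)\xi$. For small $\xi$, moving the thresholds to these new zeros saves $J(1+\gamma)^2\xi^2$. Hence $J\le1/(1+\gamma)<1/2$.

Claim 1 with $\boldsymbol\xi=-\mathbf x$ gives $E=\frac1{12}-\int q(\mathbf x)\,dt$. Expanding (2) gives $E=\frac1{12}-2\int tw\,dt+\int q(\mathbf x)\,dt$. Therefore

$$E=\frac1{12}-\int tw\,dt=\frac1{12}-\sum_l\Delta_l\Big(\frac18-\frac{t_l^2}2\Big)\ge\frac1{12}-\frac J8>\frac1{48}.$$

A common two-level quantizer has energy $1/48$. So one of the classes has a single cell in the block.

In a block of type $(1,j)$ we have $x_1=0$. The optimal $x_2$ is $2\beta$ times the mean of $t$ on each cell. Equal cells are uniquely optimal, and they give energy $1/(12\psi_j^2)$. Type $(j,1)$ is symmetric.

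Blocks with lengths $L_s$ and indices $j_s$ have total energy $\frac1{12}\sum_sL_s^3/\psi_{j_s}^2$. Subject to $\sum_sL_s=1$, this is uniquely minimized at $L_s\propto\psi_{j_s}$, with value $\frac1{12}(\sum_s\psi_{j_s})^{-2}$.

We have $\psi_1=1$ and $\psi_j<\sqrt{3/2}$. If types $(j,1)$ and $(1,j')$ with $j,j'\ge2$ both occurred, three blocks of type $(1,1)$ would use no more centers and give a larger sum. As $m_1\le m_2$, all blocks therefore have type $(1,j)$, and there are $m_1$ of them.

Finally, $\psi_j$ is strictly concave in $j$, since its derivative is $\beta((1-\beta)j^2+\beta)^{-3/2}$. The sum is thus largest exactly when $r$ indices equal $k+1$ and the rest equal $k$. Their $\binom{m_1}r$ orders give all the minimizers. $\square$
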